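\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{corr}[theo]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\fh}{\widehat f}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Metamodels with overlapping interactions]{Metamodel estimation with
overlapping interactions: a sharp oracle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the ridge-group-sparse estimator of the Hoeffding decomposition of a
regression function with independent inputs. For arbitrary bounded kernels, we
prove an oracle inequality with leading constant one. The number of candidate
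groups is unrestricted. For interactions of bounded order, the number of active
groups may be as large as the inverse of the squared rate of one group. The
remainder contains a new term, governed by the number of active groups that
share a variable. This term is harmless when the overlap is moderate. We show
that its order is exact in the worst case, and that the inequality stated by
Huet and Taupin, which omits it, can fail by a power of the sample size.
\end{abstract}
\maketitle

\section{Introduction}

Let $(Y_i,X_i)$, $i=1,\dots,n$, with $n\ge3$, be independent observations from
the regression model
\begin{equation}\label{model}
Y=m(X)+\sigma\varepsilon .
\end{equation}
The input $X\in\R^d$ has a known law $P=P_1\times\dots\times P_d$, and
$m\in L^2(P)$ is unknown. The error is independent of $X$ and satisfies
$\E e^{t\varepsilon}\le e^{t^2/2}$ for all real $t$, as a standard Gaussian
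variable does. Sensitivity analysis is concerned with the terms $m_v$ of the
Hoeffding decomposition of $m$, indexed by groups $v\subset\{1,\dots,d\}$, whose
normalized variances are the Sobol indices. The ridge-group-sparse procedure
estimates each $m_v$ in a reproducing kernel Hilbert space (RKHS), by least
squares with a penalty on both the empirical norm and the Hilbert norm of each
term.

To discuss earlier work, write $s$ for the number of active groups and
$\lambda^2$ for the cost of selecting and estimating one group. One hopes for a
risk of order $s\lambda^2$ whenever this quantity is small.

Meier et al.~\cite{MGB} combined sparsity and smoothness penalties in additive
models. Raskutti et al.~\cite{RWY} obtained the rate $s\lambda^2$ for a sparse
additive function of independent inputs. Their argument uses the independence
of the components, which is lost when two groups share a variable.

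Koltchinskii and Yuan~\cite{KY} allow dependent components, but their constants
depend on a uniform bound for the candidate functions, and such a bound may
grow like $s$. Suzuki and Sugiyama~\cite{SS} and Tan and Zhang~\cite{TZ} avoid
it by means of an interpolation inequality for the supremum norm. The theory of
Tan and Zhang covers dependent inputs and overlapping groups. Its fast rates
come with a leading constant larger than one, and for Sobolev components its
growth condition requires $s\lambda\to0$ rather than $s\lambda^2\to0$.

Huet and Taupin~\cite[Theorem 4.1]{HT} consider all $2^d-1$ groups, with the
kernels of Durrande et al.~\cite{DGRC}. For bounded kernels, Gaussian errors,
$\sigma=1$ and tuning parameters $\gamma_v,\mu_v$, they state that with high
probability
\begin{equation}\label{HT}
\|m-\fh\|_n^2\le C\inf_{f\in\cF}\Big\{\|m-f\|_n^2+
\sum_{v\in S_f}(\mu_v+\gamma_v^2)\Big\},
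\end{equation}
where $\cF$ is the set of candidates and $S_f$ is the support of $f$. They
assume that $\sum_{v\in S_f}\gamma_v^2\le1$ for \emph{every} $f\in\cF$, which
forces $d(2^d-1)\le n$. Kamari et al.~\cite{KHT} treat a family of
light-tailed errors under an assumption of the same kind.

\subsection*{Our contributions}
We keep the estimator and the kernel assumptions of \cite{HT}.

Theorem~\ref{main} is an oracle inequality with leading constant one, for all
sub-Gaussian errors. Its only size condition bears on the support of the
oracle, so $d$ may be much larger than $n$. For interactions of bounded order
the condition is $s\lambda^2\le c$, with no logarithmic loss, and the remainder
is at most a constant times
\begin{equation}\label{sqrt}
\sum_{v\in S_f}\lambda^2\sqrt{\Delta_v},\qquad
\Delta_v=\max_{a\in v}\#\{w\in S_f:\ a\in w\}.
\end{equation}
Thus the rate $s\lambda^2$ holds for every bounded kernel when the degrees
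$\Delta_v$ are bounded. For smooth kernels it holds for degrees as large as a
power of $n$. The theorem also applies when groups of all orders are candidates.

The overlap of the groups does not appear in \eqref{HT}, but it cannot be
ignored. Theorem~\ref{lower} shows that \eqref{sqrt} is attained, already with
interactions of order two. Proposition~\ref{counter} gives an example that
satisfies the assumptions of \cite{HT} and in which \eqref{HT} requires
$C\gtrsim n^{1/4}/\log n$. Our theorem therefore strengthens \eqref{HT} when
the overlap is moderate and corrects it when the overlap is large.

Section~\ref{meta} recalls the estimator and Section~\ref{results} states the
results. The argument is outlined in Section~\ref{sketch} and carried out in
Section~\ref{proofs}.

\section{Meta-modelling}\label{meta}

\subsection{RKHS construction}
Let $\cP$ be a family of non-empty subsets of $\{1,\dots,d\}$, possibly all of
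them. Following \cite{DGRC}, we attach to each coordinate $a$ a separable RKHS
of $P_a$-centered functions, with measurable kernel $k_{0a}$. For $v\in\cP$,
$\cH_v$ is the RKHS with kernel $k_v=\prod_{a\in v}k_{0a}$. As in the proofs of
\cite{HT}, the kernels are normalized so that $k_v(x,x)\le1$, that is,
\begin{equation}\label{bounded}
|h(x)|\le\|h\|_{\cH_v}\quad\text{for all }h\in\cH_v\text{ and all }x .
\end{equation}
A function of $\cH_v$ depends only on $x_v=(x_a)_{a\in v}$, and its integral
with respect to each $x_a$, $a\in v$, is zero. Let $\cH$ be the space of sums
$f=f_0+\sum_{v\in\cP}f_v$ with $f_0\in\R$ and $f_v\in\cH_v$. The terms of such a
sum are orthogonal in $L^2(P)$. We put $S_f=\{v:f_v\ne0\}$.

\subsection{Selection step}
We write $\|\cdot\|_p$ for the norm of $L^p(P)$, $P_n$ for the empirical measure
of the inputs, and $\langle\cdot,\cdot\rangle_n$, $\|\cdot\|_n$ for the
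empirical inner product and norm. Set
\[
\pen_v(h)=\gamma_v\|h\|_n+\mu_v\|h\|_{\cH_v},\qquad
\pen(f)=\sum_{v\in\cP}\pen_v(f_v).
\]
The estimator $\fh$ of \cite{HT} is any minimizer of $\|Y-f\|_n^2+\pen(f)$ over
\[
\cF=\{f\in\cH:\ \|f_v\|_{\cH_v}\le1\text{ for all }v\in\cP\}.
\]

\section{Theoretical results: a sharp oracle inequality}\label{results}

\subsection{Notations and assumptions}
The letters $c,C$ denote positive absolute constants, which may change from line
to line. Let $(\omega_{v,k})_k$ be the eigenvalues of the integral operator of
$k_v$, and let
\[
\nu_{n,v}=\inf\Big\{t>0:\ \sum_k\min(t^2,\omega_{v,k})\le nt^4\Big\}
\]
be the critical rate of $\cH_v$. Choose numbers $L_v$ and $\lambda_v$ such that
\begin{equation}\label{lambda}
\eta:=\sum_{v\in\cP}e^{-L_v}\le\frac1n,\qquad
\lambda_v\ge\max\big(\nu_{n,v},\sqrt{L_v/n}\big).
\end{equation}
The choice $L_v=d+\log n$ gives the quantities used in \cite{HT}, up to
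constants. The choice $L_v=|v|\log(2d)+\log n$ is also always allowed. The
tuning parameters satisfy, for some $\rho>0$,
\begin{equation}\label{tuning}
\gamma_v\ge\rho\lambda_v,\qquad\mu_v\ge\rho\lambda_v^2\qquad(v\in\cP).
\end{equation}

For $S\subset\cP$ and $v\in S$, define the total and the local complexity
\[
\Lambda(S)=\frac1{\rho^2}\sum_{w\in S}\gamma_w^2,\qquad
\Lambda_v(S)=\max_{a\in v}\ \frac1{\rho^2}\sum_{w\in S,\ w\ni a}\gamma_w^2 .
\]
If all $\gamma_w$ equal $\rho\lambda$, these are $|S|\lambda^2$ and
$\Delta_v\lambda^2$. Finally, for $p\ge0$, let
\[
\psi_v(p)=\sup\big\{\|h\|_2:\ \|h\|_{\cH_v}\le1,\
\|h\|_2\le\sqrt p\,\|h\|_\infty\big\}.
\]
This non-decreasing function measures how large a peaked element of the unit
ball can be. By \eqref{bounded}, every kernel satisfies
\begin{equation}\label{psi}
\psi_v(p)\le\sqrt p .
\end{equation}

\begin{theo}\label{main}
There are absolute constants $C_1,C_2,C_3\ge1$ with the following property.
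Assume \eqref{bounded}, \eqref{lambda}, and \eqref{tuning} with
$\rho\ge C_1\sigma$. For a non-empty $S\subset\cP$, define $(A,B)$ in either of
two ways:
\begin{itemize}
\item[(a)] $A=C_2^{\,r}$ and $B=50^r$, where $r=\max_{v\in\cP}|v|$;
\item[(b)] $A=\min\{(C_2\log n)^{r+1},\,C_2|S|^2\}$ and $B=1$, where
$r=\max_{v\in S}|v|$.
\end{itemize}
With probability at least $1-7\eta$, simultaneously for all $f\in\cF$ and all
non-empty $S$ such that $A\Lambda(S)\le1$, we have
$\|m-\fh\|_n^2\le\cR(f,S)$, where
\begin{align*}
\cR(f,S)={}&\|m-f\|_n^2+2\sum_{v\notin S}\pen_v(f_v)\\
&+C_3\sum_{v\in S}\Big\{\mu_v+B^2\gamma_v^2+\gamma_v\lambda_v
+\gamma_v\psi_v\big(A\Lambda_v(S)\big)\Big\}.
\end{align*}
\end{theo}

Several comments are in order.
\begin{itemize}
\item Take $\sigma=1$ and $S=S_f$. The sum over $v\notin S$ vanishes and
$\gamma_v\lambda_v\le\gamma_v^2$. The remainder is then that of \eqref{HT},
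plus the \emph{overlap term} $\sum_v\gamma_v\psi_v(A\Lambda_v(S))$. With
$\gamma_v=C_1\lambda$ and $\mu_v=C_1\lambda^2$, version (a) and \eqref{psi}
give \eqref{sqrt}.
\item In an additive model all degrees equal one. Version (a) then gives the
rate of \cite{RWY} as an oracle inequality with leading constant one, and $m$
need not be additive.
\item Version (b) suits the family of all subsets. Only the order of the groups
of the oracle matters, and it enters only through $A$. We do not claim that the
dependence of $A$ and $B$ on $r$ and $\log n$ is optimal.
\item The tuning requires no knowledge of $S$, of its degrees, or of $\psi_v$.
\end{itemize}

The integrated error is controlled in the same terms.

\begin{corr}\label{L2}
On the event of Theorem~\ref{main}, in version (a), let $(f,S)$ be such that
$\cR=\cR(f,S)\le\rho^2/A$. Then
\[
\|\fh-f\|_2^2\le C\,\cR\,\Big\{B^2+\max_{v\in\cP}
\frac{\psi_v^2(A\cR/\rho^2)}{\mu_v}\Big\}.
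\]
\end{corr}

By orthogonality, $\sum_v(\|\fh_v\|_2-\|m_v\|_2)^2\le
2\|\fh-f\|_2^2+2\|m-f\|_2^2$. The corollary thus bounds the error on all the
partial standard deviations from which the Sobol indices are computed.

\subsection{Rate of convergence}
Suppose that, for some $M\ge1$ and $0<\beta\le1$,
\begin{equation}\label{interp}
\|h\|_\infty\le M^{|v|}\,\|h\|_2^{1-\beta}\,\|h\|_{\cH_v}^{\beta}
\qquad(v\in\cP,\ h\in\cH_v).
\end{equation}
This is the type of inequality used in \cite{SS,TZ}. It always holds with
$\beta=M=1$. By the Cauchy--Schwarz and H\"older inequalities, it also holds if
the eigenvalues and eigenfunctions of each $k_{0a}$ satisfy
$\sum_k\omega_{a,k}^\beta\phi_{a,k}^2\le M^2$. Inserting \eqref{interp} in the
definition of $\psi_v$ gives
\begin{equation}\label{psibeta}
\psi_v(p)\le\big(M^{2|v|}p\big)^{1/(2\beta)},
\end{equation}
and Theorem~\ref{main} has the following immediate consequence.

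\begin{corr}\label{rate}
Assume \eqref{interp} and $\sigma=1$. Take $L_v=|v|\log(2d)+\log n$,
$\lambda_v=\max(\nu_{n,v},\sqrt{L_v/n})$, $\gamma_v=C_1\lambda_v$ and
$\mu_v=C_1\lambda_v^2$. With probability at least $1-7/n$,
\[
\|m-\fh\|_n^2\le\inf_f\Big\{\|m-f\|_n^2+CB^2\sum_{v\in S_f}
\Big(\nu_{n,v}^2+\frac{|v|\log(2d)+\log n}{n}\Big)\Big\}.
\]
The infimum is over the non-constant $f\in\cF$ such that $A\Lambda(S_f)\le1$
and $AM^{2|v|}\Lambda_v(S_f)\le\lambda_v^{2\beta}$ for all $v\in S_f$, with
$\rho=C_1$.
\end{corr}

For a bounded order and $\lambda_v\asymp\lambda$, the two conditions read
\begin{equation}\label{range}
s\lesssim\lambda^{-2},\qquad\max_v\Delta_v\lesssim\lambda^{-2(1-\beta)}.
\end{equation}
For comparison, with Sobolev components of order $1/(2\beta)\ge1$, Tan and Zhang
\cite[Proposition 1(ii)]{TZ} require
$s\lambda^{-\beta}\sqrt{\log(nd)/n}\to0$. At the usual rate
$\lambda^2=n^{-1/(1+\beta)}$ this gives $s=o(\lambda^{-1})$, which implies both
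conditions in \eqref{range}. Their result does not need independent inputs,
whereas ours does.

\subsection{Optimality of the overlap term}
In this subsection $\sigma=1$, the errors are Gaussian, $\rho\ge C_1$ is fixed,
and all groups have the same parameters
\[
L_v=L,\qquad\lambda_v=\lambda=\sqrt{L/n},\qquad
\gamma_v=\gamma=\rho\lambda,\qquad\mu_v=\mu=\rho\lambda^2 .
\]
The kernels will have rank one, so that $\nu_{n,v}\le n^{-1/2}\le\lambda$.

\begin{theo}\label{lower}
There are absolute constants $c,\kappa>0$ with the following property. Fix
$\beta\in(0,1]$. Let $\cP=\{v:1\le|v|\le2\}$, $L=3\log d$ and
$t=(\kappa s\lambda^2)^{1/(2\beta)}$, where $d$ and $s$ depend on $n$ and satisfy
\[
d\ge n^3,\qquad s\ge\log^2n,\qquad t\ge\gamma,\qquad s\gamma t\le1 .
\]
Then there are a product law $P$, kernels satisfying \eqref{bounded} and
\eqref{interp} with $M=1$, and a function $m\in\cF$ with $s$ active groups, such
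that
\[
\|m-\fh\|_n^2\ge c\,s\gamma t
\]
with probability tending to one as $n\to\infty$.
\end{theo}

In this setting $s\lambda^2\to0$, and Theorem~\ref{main}(a) with \eqref{psibeta}
bounds the same error by a constant, depending on $\beta$, times $s\gamma t$.
The two bounds match. For $\beta=1$ the error is of order $s^{3/2}\lambda^2$,
as in \eqref{sqrt}. For $\beta<1$ the bound on the degrees in \eqref{range}
cannot be relaxed. These are worst-case statements: the law $P$ depends on $n$,
and we make no claim about a particular classical kernel.

The same phenomenon occurs in the low-dimensional setting of \cite{HT}.

\begin{prop}\label{counter}
Let $\cP$ consist of all non-empty subsets, $n=4^d$ and $L=3d$. There are a
compactly supported product law $P$, kernels satisfying \eqref{bounded}, and
$m\in\cF$ such that, with probability tending to one as $d\to\infty$,
\[
\|m-\fh\|_n^2\ge\frac{c\,n^{1/4}}{\rho\log n}\sum_{v\in S_m}(\mu_v+\gamma_v^2).
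\]
\end{prop}

Here $\sum_{v\in\cP}(\mu_v+\gamma_v^2)\to0$, and for large $d$ the quantity
$\lambda_{n,v}$ of \cite{HT} equals $\sqrt{d/n}$. We have
$\gamma_v\ge\rho\lambda_{n,v}$, $\mu_v\ge\rho\lambda_{n,v}^2$ and
$n\lambda_{n,v}^2\ge-\log\lambda_{n,v}$, so the assumptions of
\cite[Theorem 4.1]{HT} hold. Any larger constants in these three inequalities
can be reached by adding idle variables with $k_{0a}=0$ and increasing $\rho$.
Hence the constant in \eqref{HT} cannot depend only on the constants in those
assumptions.

The step of \cite{HT} that fails is the fourth moment bound in the proof of
their Lemma~8.4. For uniform signs,
$g=2^{-k/2}(\prod_{a\le k}(1+x_a)-1)$ has $\|g\|_2\le1$ and components bounded
by one, yet $Pg^4\ge2^{k-4}$.

\section{Sketch of proof of Theorem~\ref{main}}\label{sketch}

Let $g=\fh-f$. The usual arguments reduce the problem to bounding
$\sum_{v\in S}\gamma_v\|g_v\|_2$ in terms of $\|g\|_n$ and a small fraction of
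$\pen(g)$. A direct comparison of $\|g\|_n$ with $\|g\|_2$ is not available,
because overlapping components can add up on a set that the sample misses.

We first replace the square by the Huber function. It is Lipschitz, so its
empirical and integrated means differ by at most a multiple of the penalty. This
use of contraction follows Mendelson's small-ball method~\cite{Men}. It
controls the integral of $g$ against any test function with a small supremum
norm.

The natural test function is a weighted sum of the $g_v/\|g_v\|_2$. We remove
from it the components that are too peaked relative to their local complexity,
and this produces the overlap term. For the remaining components, the sum of
squares over the groups containing a given variable is uniformly small, while
the other groups are independent of that variable. Square function inequalities
for Hoeffding decompositions, which go back to Bourgain~\cite{Bou} and
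Kwapie\'n~\cite{Kwa}, then allow us to truncate the test function.

The leading constant one comes from the strong convexity of the criterion, as in
Koltchinskii et al.~\cite{KLT}.

\section{Proofs}\label{proofs}

Let $L=\min_vL_v$ and $\lambda_0=\sqrt{L/n}$. Then $L\ge\log n\ge1$,
$e^{-L}\le\eta$ and $n^{-1/2}\le\lambda_0\le\lambda_v$. For $h\in\cH_v$ and
$g\in\cH$, put
\[
|h|_v^2=\|h\|_2^2+\lambda_v^2\|h\|_{\cH_v}^2,\qquad
\Omega(g)=\sum_{v\in\cP}\lambda_v|g_v|_v,\qquad
\Omega_0(g)=\lambda_0|g_0|+\Omega(g).
\]
Note that $\|g\|_2\le\sqrt n\,\Omega_0(g)$. The notation $PF$ stands for
$\int F\,dP$, even when $F$ depends on the sample.

\subsection{Proof of Theorem~\ref{main}}
We use two results, proved in Section~\ref{twoproofs}. The first concerns one
group at a time and is of a familiar kind; compare \cite{KY,RWY,HT}.

\begin{lem}\label{single}
There is an absolute constant $K\ge1$ such that, with probability at least
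$1-5\eta$, for all $v\in\cP$, $h\in\cH_v$ and $g\in\cH$,
\begin{equation}\label{norms}
\big|\|h\|_n-\|h\|_2\big|\le K\lambda_v\|h\|_{\cH_v},\qquad
|\langle\varepsilon,g\rangle_n|\le C\,\Omega_0(g).
\end{equation}
\end{lem}

On this event $\|h\|_n\le2K|h|_v$ and
$|h|_v\le\|h\|_n+2K\lambda_v\|h\|_{\cH_v}$. Since
$|g_0|\le\|g\|_n+\sum_v\|g_v\|_n$, it follows that
\begin{equation}\label{omega}
\rho\,\Omega(g)\le2K\pen(g),\qquad
\Omega_0(g)\le\lambda_0\|g\|_n+3K\Omega(g).
\end{equation}
Consequently, if $C_1$ is large enough, for all $g\in\cH$,
\begin{equation}\label{noise}
2\sigma\langle\varepsilon,g\rangle_n\le\tfrac14\|g\|_n^2+C\sigma^2\lambda_0^2
+\tfrac12\pen(g).
\end{equation}

The second result is the main step.

\begin{prop}\label{compat}
If $C_2$ is large enough, there is an event of probability at least $1-7\eta$ on
which \eqref{norms} and the following hold. Let $S,A,B$ be as in
Theorem~\ref{main}(a) or (b). Let $(\alpha_v)_{v\in S}$ be non-negative weights,
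$|\alpha|^2=\sum_v\alpha_v^2$, and suppose that
\[
\lambda_0^2\le|\alpha|^2\le\frac1A,\qquad
p_v\ge A\max_{a\in v}\sum_{w\in S,\ w\ni a}\alpha_w^2\quad(v\in S).
\]
Then, for all $g\in\cH$,
\[
\sum_{v\in S}\alpha_v\|g_v\|_2\le CB|\alpha|\,\|g\|_n
+\sum_{v\in S}\alpha_v\psi_v(p_v)\|g_v\|_{\cH_v}+\frac{\Omega(g)}{16K}.
\]
\end{prop}

We work on this event. Let $f\in\cF$ and $g=\fh-f$, so that
$\|g_v\|_{\cH_v}\le2$. Compare the criterion at $\fh$ and at $\fh-tg\in\cF$, use
the convexity of $\pen$, and let $t\downarrow0$. This gives
$2\langle\fh-Y,g\rangle_n\le\pen(f)-\pen(\fh)$, that is,
\begin{equation}\label{basic}
\|m-\fh\|_n^2+\|g\|_n^2\le\|m-f\|_n^2+2\sigma\langle\varepsilon,g\rangle_n
+\pen(f)-\pen(\fh).
\end{equation}
By the triangle inequality,
\[
\pen(f)-\pen(\fh)\le2\sum_{v\in S}\pen_v(g_v)+2\sum_{v\notin S}\pen_v(f_v)
-\pen(g),
\]
and by \eqref{norms},
$\pen_v(g_v)\le\gamma_v\|g_v\|_2+2K\gamma_v\lambda_v+2\mu_v$.

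Apply Proposition~\ref{compat} with $\alpha_v=\gamma_v/\rho$ and
$p_v=A\Lambda_v(S)$. Together with \eqref{omega}, it yields
\[
2\sum_{v\in S}\gamma_v\|g_v\|_2\le\tfrac14\|g\|_n^2+CB^2\sum_{v\in S}\gamma_v^2
+4\sum_{v\in S}\gamma_v\psi_v(p_v)+\tfrac14\pen(g).
\]
Insert these bounds and \eqref{noise} in \eqref{basic}, and note that
$\sigma\lambda_0\le\gamma_v$ for every $v$. For $C_3$ large enough we obtain
\begin{equation}\label{strong}
\|m-\fh\|_n^2+\tfrac12\|g\|_n^2+\tfrac14\pen(g)\le\cR(f,S),
\end{equation}
which proves the theorem.\hfill$\Box$

\subsection{Proof of Corollary~\ref{L2}}
We have $\lambda_0^2\le\Lambda(S)\le\cR/\rho^2\le1/A$. By \eqref{strong} and
\eqref{omega}, $g=\fh-f$ satisfies $\|g\|_n^2\le2\cR$, $\pen(g)\le4\cR$ and
$\Omega(g)\le C\cR/\rho$. If $\|g-g_0\|_2>0$, apply
Proposition~\ref{compat}(a) to the whole family $\cP$, with
\[
\alpha_v=\frac{\sqrt\cR}{\rho}\,\frac{\|g_v\|_2}{\|g-g_0\|_2},\qquad
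p_v=p=\frac{A\cR}{\rho^2}.
\]
After division by $|\alpha|=\sqrt\cR/\rho$, the Cauchy--Schwarz inequality gives
\[
\|g-g_0\|_2\le CB\sqrt\cR+\Big(\sum_v\psi_v^2(p)\|g_v\|_{\cH_v}^2\Big)^{1/2}.
\]
The last sum is at most $2\pen(g)\max_v\psi_v^2(p)/\mu_v$. Finally,
Lemma~\ref{transfer} below, with $U=1$, $F=g$ and $\tau=\theta=1$, gives
$|g_0|\le P|g|\le C(\|g\|_n+\Omega(g))\le C\sqrt\cR$.\hfill$\Box$

\subsection{Intermediate lemmas}
Let $\zeta_1,\zeta_2,\dots$ be independent uniform signs, independent of the
data. We use four classical results. By separability, all the suprema to which
we apply them may be taken over countable sets.

\begin{itemize}
\item[(T1)] \emph{Talagrand's inequality} \cite{Bousquet}. If
$D=\sup_h|(P_n-P)h|$ over a class with $|h|\le b$ and $Ph^2\le u^2$, then
$D\le C(\E D+u\sqrt{x/n}+bx/n)$ with probability at least $1-e^{-x}$.
\item[(T2)] \emph{Symmetrization and contraction} \cite[Lemma 6.3 and
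Theorem 4.12]{LT}. Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, and let
$\Psi:\R_+\to\R_+$ be convex and increasing. For a bounded class of functions,
\[
\E\Psi\Big(\sup_g|(P_n-P)\phi(g)|\Big)\le
\E\Psi\Big(4\sup_g|\langle\zeta,g\rangle_n|\Big).
\]
\item[(T3)] \emph{Quadratic forms} \cite{HKZ}. If $\Gamma$ is a fixed positive
semi-definite matrix, then $\varepsilon^\top\Gamma\varepsilon\le
2\,\mathrm{tr}\,\Gamma+3x\|\Gamma\|$ with probability at least $1-e^{-x}$.
\item[(T4)] \emph{Bonami's inequality} \cite{Bon}. A multilinear polynomial $Q$
of degree at most $r$ in the $\zeta_a$ satisfies
$\E Q^{2k}\le(2k-1)^{kr}(\E Q^2)^k$ for every integer $k\ge1$. With $k=2$,
H\"older's inequality gives $\E|Q|\ge3^{-r}(\E Q^2)^{1/2}$.
\end{itemize}

Let $\Phi_v(x)$ represent evaluation at $x$ in the Hilbert space
$(\cH_v,|\cdot|_v)$. Explicitly,
$\Phi_v(x)=(\Sigma_v+\lambda_v^2)^{-1}k_v(x,\cdot)$, where the covariance
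operator $\Sigma_v$ has eigenvalues $\omega_{v,k}$. By \eqref{bounded} and
$\lambda_v\ge\nu_{n,v}$,
\begin{equation}\label{feature}
|\Phi_v(x)|_v\le\frac1{\lambda_v},\qquad
P|\Phi_v|_v^2=\sum_k\frac{\omega_{v,k}}{\omega_{v,k}+\lambda_v^2}\le n\lambda_v^2 .
\end{equation}
In particular
\begin{equation}\label{xi}
\xi_v:=\sup_{|h|_v\le1}|\langle\zeta,h\rangle_n|
=\Big|\frac1n\sum_i\zeta_i\Phi_v(X_i)\Big|_v
\quad\text{satisfies}\quad\E\xi_v\le\lambda_v .
\end{equation}

Let $\ell$ be the Huber function: $\ell(x)=x^2/2$ if $|x|\le1$, and
$\ell(x)=|x|-1/2$ otherwise. It is even, convex and $1$-Lipschitz. Moreover
$\ell(x)\le x^2/2$, and $|xy|\le\ell(x)+y^2/2$ whenever $|y|\le1$. The next three
lemmas are proved in Section~\ref{intproofs}.

\begin{lem}\label{huber}
With probability at least $1-2\eta$, for all $g\in\cH$,
\[
P\ell(g)\le P_n\ell(g)+C\,\Omega_0(g)+1/n .
\]
\end{lem}

\begin{lem}\label{transfer}
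On the events of Lemmas~\ref{single} and~\ref{huber}, the following holds. Let
$g\in\cH$, and let $F$ be a function such that $P\ell(tF)\le P\ell(tg)$ for all
$t>0$. If $\|U\|_\infty\le\tau$ and $\|U\|_2\le\theta$, with $0<\tau\le1$ and
$\theta\ge\lambda_0$, then
\[
P|UF|\le C\big(\theta\|g\|_n+\tau\,\Omega(g)\big).
\]
\end{lem}

\begin{lem}\label{square}
Let $g\in\cH$ have no component of order larger than $r$, and let
$G=(g_0^2+\sum_vg_v^2)^{1/2}$. Then $P\ell(50^{-r}G)\le P\ell(g)$. Moreover, for
every integer $k\ge1$,
\[
\|g\|_{2k}\le(6e)^r(2k)^{r/2}\|G\|_{2k}.
\]
\end{lem}

\subsection{Proofs of Lemma~\ref{single} and Proposition~\ref{compat}}
\label{twoproofs}

\subsubsection{Proof of Lemma~\ref{single}}
Fix $v$ and $t\ge\lambda_v$, and consider the functions $h\in\cH_v$ with
$\|h\|_{\cH_v}\le1$ and $\|h\|_2\le t$. They satisfy $|h|\le1$, $Ph^4\le t^2$ and
$|h|_v\le\sqrt2\,t$. By (T2) with $\phi(x)=\min(x^2,1)/2$ and by \eqref{xi}, we
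have $\E\sup_h|(P_n-P)h^2|\le Ct\lambda_v$. By (T1) with $x=2L_v$, the supremum
itself is at most $Ct\lambda_v$, except with probability $e^{-2L_v}$.

Take a union bound over $t=2^j\lambda_v$, $0\le j<n$. Except with probability
$e^{-L_v}$, every $h$ in the unit ball of $\cH_v$ satisfies
\[
\big|\|h\|_n^2-\|h\|_2^2\big|\le C\lambda_v\max(\lambda_v,\|h\|_2).
\]
If $\|h\|_2\ge\lambda_v$, divide by $\|h\|_n+\|h\|_2$. Otherwise use
$|a-b|\le|a^2-b^2|^{1/2}$ for $a,b\ge0$. This proves the first part of
\eqref{norms}, by homogeneity.

The variables $y_i=\lambda_v^2|\Phi_v(X_i)|_v^2$ lie in $[0,1]$, so
$\E e^{y_i}\le e^{2\E y_i}$. By Markov's inequality and \eqref{feature}, except
with probability $e^{-L_v}$,
\[
P_n|\Phi_v|_v^2\le2n\lambda_v^2+\frac{L_v}{n\lambda_v^2}\le3n\lambda_v^2 .
\]
Condition on a design for which these bounds hold. We have
$\sup_{|h|_v\le1}\langle\varepsilon,h\rangle_n^2=
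\varepsilon^\top\Gamma\varepsilon$, where $\Gamma$ is the Gram matrix of the
vectors $\Phi_v(X_i)/n$. Its trace is at most $3\lambda_v^2$, and
$\|\Gamma\|=n^{-1}\sup_{|h|_v\le1}\|h\|_n^2\le4K^2/n$. By (T3),
$\varepsilon^\top\Gamma\varepsilon\le C\lambda_v^2$, except with probability
$e^{-L_v}$. Finally, $|\langle\varepsilon,1\rangle_n|\le\sqrt2\lambda_0$, except
with probability $2e^{-L}$. A union bound over $v$ ends the proof.\hfill$\Box$

\subsubsection{Proof of Proposition~\ref{compat}}
We work on the events of Lemmas~\ref{single} and~\ref{huber}. The rest of the
argument is deterministic.

\emph{Removing the peaked components.} Let $T$ be the set of $v\in S$ such that
$\alpha_v>0$ and $\|g_v\|_2>\sqrt{p_v}\|g_v\|_\infty$. By the definition of
$\psi_v$,
\[
\alpha_v\|g_v\|_2\le\alpha_v\psi_v(p_v)\|g_v\|_{\cH_v}\qquad(v\in S\setminus T).
\]
It remains to bound $V=\sum_{v\in T}\alpha_v\|g_v\|_2$. Set
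\[
q_v=\alpha_v\frac{g_v}{\|g_v\|_2}\quad(v\in T),\qquad
q=\sum_{v\in T}q_v,\qquad Z=\sum_{v\in T}q_v^2 .
\]
Then $PZ=\|q\|_2^2\le|\alpha|^2\le1/A$. Since $q_v^2\le\alpha_v^2/p_v$, the
assumption on $p_v$ gives, for every coordinate $a$,
\begin{equation}\label{local}
\sum_{v\in T,\ v\ni a}q_v^2\le\frac1A\qquad P\text{-almost surely}.
\end{equation}
Hence, for any set $u$ of coordinates,
\begin{equation}\label{split}
Z\le\frac{|u|}A+Z_u,\qquad\text{where }
Z_u=\sum_{v\in T,\ v\cap u=\emptyset}q_v^2 .
\end{equation}
Under $P$, the function $Z_u$ is independent of $x_u$, and $PZ_u\le1/A$.

\emph{Version (a).} Let $\tau^2=(r+2)/A$. For $v\in T$, \eqref{split} with $u=v$
and Markov's inequality give
\[
P\big(q_v^2\one_{Z>\tau^2}\big)\le\alpha_v^2\,P(Z_v>2/A)\le\alpha_v^2/2 .
\]
As $q_vg_v=q_v^2\|g_v\|_2/\alpha_v$, this means that
$\alpha_v\|g_v\|_2\le2P(q_vg_v\one_{Z\le\tau^2})$. Sum over $v$ and apply the
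Cauchy--Schwarz inequality pointwise. With $G$ as in Lemma~\ref{square},
\[
V\le2P(UG),\qquad U=\sqrt Z\,\one_{Z\le\tau^2}.
\]
Here $\|U\|_\infty\le\tau$ and $\|U\|_2\le|\alpha|$. By Lemma~\ref{square}
applied to $tg$, the function $F=G/B$ satisfies the assumption of
Lemma~\ref{transfer}. Therefore
\[
V\le CB|\alpha|\,\|g\|_n+CB\tau\,\Omega(g).
\]
If $C_2$ is large enough, then for every $r\ge1$ we have $\tau\le1$ and
$CB\tau=C\,50^r\sqrt{r+2}\;C_2^{-r/2}\le1/(16K)$.

\emph{Version (b).} Let $\tau\in(0,1]$ be an absolute constant, chosen below, and
let $U=\max(-\tau,\min(q,\tau))$. We claim that, if $C_2$ is large enough in
terms of $\tau$,
\begin{equation}\label{clip}
\|q-U\|_2\le\tau/n .
\end{equation}
If $A=C_2|S|^2$, then \eqref{local} gives $|q|\le|S|/\sqrt A\le\tau$, so $U=q$.

Now let $A=(C_2\log n)^{r+1}$. Expand $Z^j$ as a sum of products
$q_{v_1}^2\cdots q_{v_j}^2$, and for each product use \eqref{split} with
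$u=v_1\cup\dots\cup v_j$. By independence,
\[
PZ^{j+1}\le\frac{jr+1}{A}\,PZ^j,\qquad\text{hence}\qquad PZ^k\le(kr/A)^k .
\]
Take $k=\lceil\log n\rceil\le2\log n$. Lemma~\ref{square} applied to $q$ gives,
for $C_2$ large,
\[
\|q\|_{2k}\le(6e)^r(2k)^{r/2}\sqrt{kr/A}\le\tau/e .
\]
Then $\|q-U\|_2^2\le P(q^2\one_{|q|>\tau})\le\tau^2e^{-2k}$, which proves
\eqref{clip}.

By orthogonality, $V=P(qg)=P(Ug)+P((q-U)g)$. Lemma~\ref{transfer}, with $F=g$
and $\theta=|\alpha|$, bounds the first term. By \eqref{clip}, the second is at
most $\tau\|g\|_2/n\le\tau\Omega_0(g)$. Using \eqref{omega} we get
$V\le C|\alpha|\,\|g\|_n+C\tau\Omega(g)$, with $C$ independent of $\tau$. We
choose $\tau$ so that $C\tau\le1/(16K)$.\hfill$\Box$

\subsection{Proofs of the intermediate lemmas}\label{intproofs}

\subsubsection{Proof of Lemma~\ref{huber}}
Put $\xi_0=|\langle\zeta,1\rangle_n|$, $L_0=L$ and
\[
\Xi=\sup_{\Omega_0(g)\le1}|\langle\zeta,g\rangle_n|
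=\max_{v\in\cP\cup\{0\}}\xi_v/\lambda_v .
\]
Apply (T1) to the functions $(\zeta,x)\mapsto\zeta h(x)$, $|h|_v\le1$, with
$b=1/\lambda_v$, $u=1$ and $x=tL_v$, and apply Hoeffding's inequality to $\xi_0$.
By \eqref{xi}, there is an absolute constant $K'$ such that
$\Pr(\xi_v>K't\lambda_v)\le e^{-tL_v}$ for all $t\ge1$. Hence
\[
\Pr(\Xi>K't)\le2\eta\,e^{-(t-1)L}\le e^{-(t-1)L}\quad(t\ge1),
\qquad\text{so}\qquad\E e^{L\Xi/(2K')}\le2e^{L/2}.
\]
Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$. By (T2) with
$\Psi(x)=e^{Lx/(8K')}$ and Markov's inequality, except with probability
$2e^{-3L}$,
\begin{equation}\label{dev}
\sup_{\Omega_0(g)\le1}|(P_n-P)\phi(g)|\le28K' .
\end{equation}
We require \eqref{dev} for $\phi(x)=|x|$ and for $\phi_j(x)=2^j\ell(2^{-j}x)$,
$0\le j\le2\log_2n$. These are at most $n^2\le e^{2L}$ functions, so the
exceptional probability is at most $2\eta$. There are now three cases.
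\begin{itemize}
\item If $\Omega_0(g)\le n^{-2}$, then $P\ell(g)\le\|g\|_2\le1/n$.
\item If $n^{-2}<\Omega_0(g)\le1$, choose $j$ with
$2^{-j-1}<\Omega_0(g)\le2^{-j}$. Since $\ell(g)=2^{-j}\phi_j(2^jg)$, we get
$(P-P_n)\ell(g)\le56K'\Omega_0(g)$.
\item If $\Omega_0(g)>1$, use $|x|-1/2\le\ell(x)\le|x|$ and homogeneity to get
$(P-P_n)\ell(g)\le(28K'+1/2)\,\Omega_0(g)$.\hfill$\Box$
\end{itemize}

\subsubsection{Proof of Lemma~\ref{transfer}}
For $t>0$ we have $t|UF|/\tau\le\ell(tF)+U^2/(2\tau^2)$. Integrate, and apply
Lemma~\ref{huber} to $tg$:
\[
\frac t\tau P|UF|\le\frac{t^2}2\|g\|_n^2+Ct\,\Omega_0(g)+\frac1n
+\frac{\theta^2}{2\tau^2}.
\]
Multiplying by $\tau/t$ and taking the infimum over $t$ gives
\[
P|UF|\le\big(\theta^2+2\tau^2/n\big)^{1/2}\|g\|_n+C\tau\,\Omega_0(g).
\]
We conclude by \eqref{omega}, since $\tau\le1$ and
$n^{-1/2}\le\lambda_0\le\theta$.\hfill$\Box$

\subsubsection{Proof of Lemma~\ref{square}}
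For $z\in\R^d$ let $g^z=g_0+\sum_v(\prod_{a\in v}z_a)g_v$. Let $\phi$ be even
and convex, with $\phi(0)=0$. Suppose that $z\in[0,1]^d$, and draw a set $u$ by
including each $a$ independently with probability $z_a$. Then $g^z$ is the
average over $u$ of the conditional expectation of $g$ given $x_u$. By Jensen's
inequality, $P\phi(g^z)\le P\phi(g)$.

Fix $\zeta\in\{-1,1\}^d$ and put $z_a(y)=(1-y)/2+y\zeta_a$. Then $z(1)=\zeta$,
and $z(y)\in[0,1]^d$ for $0\le y\le1/3$. As $g^{z(y)}$ is a polynomial in $y$ of
degree at most $r$, Lagrange's formula gives
\[
g^\zeta=\sum_{j=0}^rc_j\,g^{z(j/(3r))},\qquad
c_j=\prod_{i\ne j}\frac{3r-i}{j-i},\qquad
\sum_j|c_j|\le\frac{(6r)^r}{r!}\le(6e)^r .
\]
By convexity,
\begin{equation}\label{signs}
P\phi\big((6e)^{-r}g^\zeta\big)\le P\phi(g).
\end{equation}

Take $\phi=\ell$ and average over uniform $\zeta$. By Jensen's inequality and
(T4), the average of the left side is at least $P\ell((18e)^{-r}G)$. Since
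$18e\le50$, this is the first claim. For the second, apply \eqref{signs} with
$\phi(x)=x^{2k}$ to $g^\zeta$ in place of $g$, noting that $(g^\zeta)^\zeta=g$.
Then average over $\zeta$ and use (T4).\hfill$\Box$

\subsection{Proofs of Proposition~\ref{counter} and Theorem~\ref{lower}}
Slow rates for the Lasso are known for fixed, highly correlated designs
\cite{DHL}. Here the components are orthogonal, and the slow rate comes from one
shared variable. Its rare large values inflate the penalty of every active
group, but are observed too seldom to identify these groups.

Let $k_{0a}(x,x')=xx'$. Let the coordinates $x_2,\dots,x_d$ be uniform signs.
Let $x_1$ be symmetric, with $|x_1|=b$ with probability $p$, and
$|x_1|=\vartheta$ otherwise. The parameters are linked by
\[
t=b\sqrt p,\qquad\vartheta^2=\delta\gamma t,
\]
where $\delta\in(0,1/2)$ is an absolute constant fixed in Step~1. The space
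$\cH_v$ is spanned by $\chi_v=\prod_{a\in v}x_a$, which has Hilbert norm one.
For a family $W$ of $s$ subsets of $\{2,\dots,d\}$, let
\[
m=x_1\sum_{w\in W}\chi_w\in\cF .
\]
Both examples will satisfy
\begin{equation}\label{regime}
b\le1,\quad p\le\tfrac12,\quad\gamma\le t,\quad s\gamma t\le1,\quad
\min(s,L,np)\to\infty .
\end{equation}
In particular $\vartheta<t<b$, $s\lambda^2\le1$ and $s\vartheta^2\le\delta$.

Below, ``w.h.p.'' means with probability tending to one. Let $I$ be the set of
observations with $|x_1|=b$. W.h.p.\ $np/2\le|I|\le2np$, and then
\begin{equation}\label{penchi}
\gamma t/2\le\pen(\chi_v)\le3\gamma t\quad\text{if }1\in v,\qquad
\pen(\chi_v)\ge\lambda\quad\text{if }1\notin v .
\end{equation}

\medskip\noindent
\underline{Step 1.} We show that w.h.p.\ the following implication holds: if
some $\tilde f\in\cF$ satisfies
\begin{equation}\label{cheap}
\|m-\tilde f\|_n^2\le3s\vartheta^2,\qquad\pen(\tilde f)\le6s\vartheta^2,
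\end{equation}
then $\|m-\fh\|_n^2\ge s\vartheta^2/128=\delta s\gamma t/128$.

First, \eqref{basic} and \eqref{noise} with $f=\tilde f$ give
\[
\tfrac12\pen(\fh)\le\|m-\tilde f\|_n^2+\tfrac32\pen(\tilde f)+C\lambda^2 .
\]
Once $\delta s\ge1$ we have $\lambda^2\le s\vartheta^2$, so
$\pen(\fh)\le Cs\vartheta^2$. Here and below, $C$ does not depend on $\delta$.

Let $m'=m\one_{|x_1|=\vartheta}$. Then $|m'|\le s\vartheta$ and
$\|m'\|_2^2=(1-p)s\vartheta^2$. The variance of $\|m'\|_n^2$ is at most
$(s\vartheta^2)^2s/n$, and $s/n\le1/L$. Hence w.h.p.
\begin{equation}\label{mprime}
s\vartheta^2/4\le\|m'\|_n^2\le2s\vartheta^2 .
\end{equation}
We next bound $\langle m',\chi_v\rangle_n$.
\begin{itemize}
\item If $1\in v$, the function $m'\chi_v$ has mean in $[0,\vartheta^2]$, second
moment at most $s\vartheta^4$, and is bounded by $s\vartheta^2$. By Bernstein's
inequality and $s\lambda^2\le1$, we have
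$|\langle m',\chi_v\rangle_n|\le C\vartheta^2=C\delta\gamma t$, except with
probability $2e^{-L}$.
\item If $1\notin v$, including $v=\emptyset$, condition on everything but the
signs of the first coordinates. By Hoeffding's inequality,
$|\langle m',\chi_v\rangle_n|\le\sqrt2\lambda\|m'\|_n$, except with probability
$2e^{-L}$. Under \eqref{mprime} this is at most $2\sqrt\delta\lambda$.
\end{itemize}
By \eqref{lambda}, these bounds hold simultaneously w.h.p.

Put $z=m'-P_nm'$. We have
$|P_nm'|\,|P_n\chi_v|\le2\sqrt\delta\lambda\|\chi_v\|_n\le
2\sqrt\delta\,\pen(\chi_v)$. With \eqref{penchi}, this gives
$|\langle z,\chi_v\rangle_n|\le C\sqrt\delta\,\pen(\chi_v)$ for all $v\in\cP$.
As $\langle z,1\rangle_n=0$,
\[
|\langle z,\fh\rangle_n|\le C\sqrt\delta\,\pen(\fh)\le s\vartheta^2/16,
\]
provided $\delta$ is a small enough absolute constant.

On the other hand, $\langle z,m\rangle_n=\|m'\|_n^2-(P_nm')(P_nm)$. Both $m$ and
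$m'$ are centered, so $\E|(P_nm')(P_nm)|\le\|m'\|_2\|m\|_2/n\le s\vartheta/n$.
Since $n\vartheta\ge n\sqrt\delta\lambda\to\infty$, this product is w.h.p.\ at
most $s\vartheta^2/16$. Therefore $\langle z,m-\fh\rangle_n\ge s\vartheta^2/8$,
while $\|z\|_n^2\le2s\vartheta^2$. The Cauchy--Schwarz inequality proves the
implication.

\medskip\noindent
\underline{Step 2: proof of Proposition~\ref{counter}.} Let $W$ consist of all
subsets of $\{2,\dots,d\}$, so that $s=2^{d-1}=\sqrt n/2$ and
$m=s\,x_1\one_{x_2=\dots=x_d=1}$. Take $b=1$ and $p=s/(dn)$. Then
\[
\frac t\gamma=\frac{\sqrt s}{\sqrt3\,\rho d}\ge\frac{n^{1/4}}{\sqrt6\,\rho\log n},
\qquad s\gamma t=\frac{\sqrt3\,\rho s^{3/2}}{n}\to0,
\]
so \eqref{regime} holds for large $d$. The expected number of $i\in I$ with
$m(X_i)\ne0$ is $np/s=1/d$. Thus w.h.p.\ $m=m'$ on the sample, and by
\eqref{mprime} the function $\tilde f=0$ satisfies \eqref{cheap}. We conclude by
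Step~1, since $\sum_{v\in S_m}(\mu_v+\gamma_v^2)\le2s\gamma^2$.

\medskip\noindent
\underline{Step 3: proof of Theorem~\ref{lower}.} We use the following theorem
of Litvak et al.~\cite{LPRT}. There is an absolute constant $c_*\in(0,1)$ such
that, if $J/c_*\le N\le2^J$, then with probability at least
$1-2e^{-c_*\sqrt{JN}}$ the symmetric convex hull of $N$ independent uniform
points of $\{-1,1\}^J$ contains every $y\in\R^J$ with
\begin{equation}\label{hull}
\max_i|y_i|\le c_*,\qquad\sum_iy_i^2\le c_*^2\log(N/J).
\end{equation}

Let $W=\{\{2\},\dots,\{s+1\}\}$, $\kappa=c_*^2\delta^2/20$,
$p=\kappa s\lambda^2$ and $b=t/\sqrt p$. Since $t=p^{1/(2\beta)}$, we have
$b=t^{1-\beta}\le1$, and \eqref{regime} holds. If $1\in v$, then
$\|\chi_v\|_\infty=b\le\|\chi_v\|_2^{1-\beta}$. If $1\notin v$, both norms equal
one. So \eqref{interp} holds with $M=1$.

For $i\in I$ let $y_i=\sum_{a=2}^{s+1}X_{i,a}$. By Hoeffding's inequality and
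$s\ge\log^2n$, w.h.p.\ $\max_i|y_i|\le c_*\delta s$. The sum
$\sum_{i\in I}y_i^2$ has mean $nps=\kappa s^2L$ and variance at most $3nps^2$, so
w.h.p.\ it is at most $2\kappa s^2L$.

Let $k=\lceil\delta s\rceil$, $N=\lfloor d/(2n)\rfloor$ and $J=|I|$. Since
$s\le n$ and $d\ge n^3$, we can choose $k$ disjoint blocks of $N$ coordinates in
$\{s+2,\dots,d\}$. W.h.p.\ $\kappa sL/2\le J\le n$, and then for large $n$ we have
$J/c_*\le N\le2^J$ and $\log(N/J)\ge L/10$. By the choice of $\kappa$, the vector
$y/k$ satisfies \eqref{hull}.

Apply the theorem of \cite{LPRT} to each block, conditionally on $I$. W.h.p., in
every block, $y/k$ is a combination of the columns $(X_{i,a})_{i\in I}$ whose
coefficients have absolute sum at most one. Adding the $k$ combinations gives
\[
\tilde f=x_1\sum_{a>s+1}\theta_ax_a,\qquad\max_a|\theta_a|\le1,\qquad
\sum_a|\theta_a|\le k\le2\delta s .
\]
This function belongs to $\cF$ and agrees with $m$ at the observations of $I$.
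By \eqref{penchi}, $\pen(\tilde f)\le6s\vartheta^2$.

The $\theta_a$ depend only on $I$ and on the inputs indexed by $I$. Given these,
the coordinates $2,\dots,d$ of the other inputs are independent uniform signs.
Hence $\|m-\tilde f\|_n^2$ has conditional mean at most
$\vartheta^2(s+\sum_a\theta_a^2)\le2s\vartheta^2$, and conditional variance at
most $3(2s\vartheta^2)^2/n$. So \eqref{cheap} holds w.h.p., and Step~1 ends the
proof.\hfill$\Box$

\end{document}
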